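# A Short Proof of Optimal Capacity Allocation for Noncooperative Routing on Parallel M/M/1 Links

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finitely many users split fixed demands over parallel M/M/1 links, each minimizing its own total delay, and the total capacity exceeds the total demand. Korilis, Lazar and Orda proved that giving all additional capacity to the largest link minimizes the equilibrium price (marginal cost) of every user simultaneously.

We give a short, self-contained proof. It compares two equilibria directly, using the first-order optimality conditions and a single minimization. It also yields a stronger statement for the same model: no user's price increases when the capacity vector is replaced by one that weakly majorizes it.

## 1. Introduction

When users choose their own routes, a network designer influences performance only through the Nash equilibrium that the link capacities induce. To choose between two designs, one must therefore compare the equilibria of two different games. For parallel links, these equilibria exist and are unique [ORD93], but they are given only implicitly.

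Korilis, Lazar and Orda [KOR94] solved the design problem for parallel M/M/1 links. Their main theorem (Theorem 3.14 there) says that the price of every user is minimized by adding all available capacity to the largest link. Their proof moves capacity to that link in steps so small that no user changes its set of links. Four lemmata (3.9–3.12) track the prices and delays during one step. The steps, possibly infinitely many, are joined using continuity properties of the equilibrium proved in a companion report [KOR94a]. A separate lemma (3.5) treats capacity addition.

This paper replaces the whole argument by one comparison. We assume that some price increases, minimize an auxiliary function built from the two equilibria, and obtain a contradiction at the minimizer. No continuity of the equilibrium is needed, and the two equilibria may use different sets of links.

The comparison holds whenever the new capacities weakly majorize the old ones, that is, whenever the sum of the $k$ largest capacities does not decrease for any $k$. It would be immediate if the *residual* capacities (capacity minus flow) inherited this order. The following example shows that they do not.

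**Example:** Consider one user with demand $49$. With capacities $(25,25,1)$, the equilibrium residual capacities are $\frac{2}{11}(5,5,1)$ and the price is $121/4$. With capacities $(49,1,1)$, they are $\frac29(7,1,1)$ and the price is $81/4$. The price falls, although the sum of the two largest residual capacities also falls, from $20/11$ to $16/9$.

The results of [KOR94] were published in [KOR95, KOR97]. Our numbering and comparisons refer to the report; we have not checked them against the full journal texts. We know of no shorter proof, and of no earlier statement of the majorization result for this game. In related models, capacity addition has been studied for elastic demands [ABB06], and concentrating the budget on one parallel link is optimal for infinitesimal users with affine delays [BHA13]. Majorization was used to compare centrally controlled server allocations in [GRE95].

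Several ingredients of our proof are known. Lemma 3.3 rewrites the optimality conditions and link ordering of [ORD93, KOR94]; recovering flows from prices, link by link, is also the basis of [BHA18]. Sums of squared residual capacities appear in [KOR94], as does the device, going back to [ORD93], of selecting a user whose flow on a set of links has grown. Step 2 of our proof is a form of the summation by parts behind the classical majorization inequalities [MAR11]. Our contribution is the auxiliary function and its minimization.

The paper is organized as follows. Section 2 describes the model. Section 3 states the design problem (Subsection 3.1) and the results (Subsection 3.2), and gives the proofs (Subsections 3.3–3.5). Section 4 concludes.

## 2. The Model

Users $i=1,\dots,I$ share parallel links $l=1,\dots,L$. User $i$ has demand $r^i>0$, and $R=\sum_i r^i$. A *capacity configuration* is a vector $\mathbf c=(c_1,\dots,c_L)$ of positive numbers with $\sum_l c_l>R$.

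User $i$ chooses flows $f_l^i\ge0$ with $\sum_l f_l^i=r^i$. The total flow on link $l$ is $f_l=\sum_i f_l^i$, and its *residual capacity* is $x_l=c_l-f_l$. The delay of the link is $T_l=1/x_l$ if $x_l>0$, and $T_l=\infty$ otherwise. The cost of user $i$ is

$$J^i=\sum_l f_l^iT_l,$$

where links that the user does not use contribute zero. At a *Nash equilibrium*, no user can lower its cost by changing only its own flows. Every capacity configuration has exactly one Nash equilibrium [ORD93]. We quote this only in order to speak of "the" equilibrium; the proofs apply to any equilibria.

At equilibrium, $x_l>0$ for all $l$. Indeed, the other users leave user $i$ a total capacity of $\sum_l c_l-R+r^i>r^i$. So user $i$ has a reply of finite cost, and hence uses no saturated link.

The marginal cost of user $i$ on link $l$ is $\partial J^i/\partial f_l^i=1/x_l+f_l^i/x_l^2$. By first-order optimality, there is a number $\lambda^i>0$, the *price* of user $i$, such that

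$$\lambda^i=\frac1{x_l}+\frac{f_l^i}{x_l^2}\quad\text{if } f_l^i>0,\qquad\qquad \lambda^i\le\frac1{x_l}\quad\text{if } f_l^i=0. \tag{2.1}$$

## 3. Allocating Capacity to Parallel Links

### 3.1 Problem Formulation

Fix the demands, an initial configuration $\mathbf c^0$ with $c_1^0\ge\dots\ge c_L^0$, and an allowance $\Delta\ge0$. The designer chooses a configuration from

$$\mathcal C_\Delta=\Big\{\mathbf c:\ c_l\ge c_l^0\text{ for all } l,\ \ \sum_l(c_l-c_l^0)\le\Delta\Big\}.$$

In [KOR94], the members of $\mathcal C_\Delta$ are also taken to be in nonincreasing order; we do not need this restriction. Hats mark equilibrium quantities under a configuration $\hat{\mathbf c}$, and $\mathbf e_l$ is the $l$-th unit vector.

**Definition 3.1** [KOR94] *A configuration $\hat{\mathbf c}$ is userwise price efficient relative to $\mathbf c$ if $\hat\lambda^i\le\lambda^i$ for all $i$. A member of $\mathcal C_\Delta$ is userwise price optimal if it is userwise price efficient relative to every member of $\mathcal C_\Delta$.*

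A userwise price optimal configuration also minimizes $\sum_i\lambda^i$, that is, it is *totally price optimal*.

**Definition 3.2** *A configuration $\hat{\mathbf c}$ weakly majorizes $\mathbf c$ if, for $k=1,\dots,L$, the sum of the $k$ largest entries of $\hat{\mathbf c}$ is at least the sum of the $k$ largest entries of $\mathbf c$.*

### 3.2 Outline of Results

For the model of Section 2, with any number of users and links, we prove the following.

1. If $\hat{\mathbf c}$ weakly majorizes $\mathbf c$, then no price is higher under $\hat{\mathbf c}$ (Theorem 3.4).
2. Consequently, $\mathbf c^0+\Delta\mathbf e_1$ is userwise price optimal in $\mathcal C_\Delta$ (Theorem 3.5). This is the main theorem of [KOR94].
3. The results of [KOR94] on prices and delays under capacity addition and transfer follow as well (Corollary 3.6).

### 3.3 Structure of the Nash Equilibrium

Write $z^+=\max\{z,0\}$. We need only one fact about equilibria.

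**Lemma 3.3** *At a Nash equilibrium,*

$$f_l^i=(\lambda^ix_l^2-x_l)^+\qquad\text{for all } i,l. \tag{3.1}$$

*In particular, user $i$ uses link $l$ if and only if $x_l>1/\lambda^i$. Moreover, $c_l\ge c_m$ implies $x_l\ge x_m$.*

**Proof:** Eq. (3.1) is (2.1) solved for $f_l^i$. Summing it over the users gives

$$c_l=\psi(x_l),\qquad\text{where }\ \psi(z)=z+\sum_i z\,(\lambda^iz-1)^+. \tag{3.2}$$

The function $\psi$ is strictly increasing for $z\ge0$, which gives the last claim. □

### 3.4 Comparison of Equilibria

**Theorem 3.4** *Let $\mathbf c$ and $\hat{\mathbf c}$ be capacity configurations of a system of parallel M/M/1 links with the same user demands. If $\hat{\mathbf c}$ weakly majorizes $\mathbf c$, then $\hat\lambda^i\le\lambda^i$ for every user $i$.*

**Proof:** Prices do not depend on link labels, so we may arrange both configurations in nonincreasing order. Let $x_l$ and $y_l$ be the equilibrium residual capacities under $\mathbf c$ and $\hat{\mathbf c}$, respectively. By Lemma 3.3, both sequences are nonincreasing. Put $x_{L+1}=0$.

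Suppose, for a contradiction, that

$$\rho=\max_i\ \hat\lambda^i/\lambda^i>1.$$

Define

$$D_k=\sum_{l\le k}(y_l-x_l),\qquad V_k(t)=\sum_{l\le k}(\rho y_l^2-x_l^2)-tD_k,$$

with $V_0=0$. The total demand is unchanged, so $D_L=\sum_l(\hat c_l-c_l)\ge0$. For every user $j$, the definition gives

$$\lambda^j\,V_k(1/\lambda^j)=\sum_{l\le k}(\rho\lambda^jy_l^2-y_l)-\sum_{l\le k}(\lambda^jx_l^2-x_l). \tag{3.3}$$

Choose a pair $(k,t)$ that minimizes $V_k(t)$ subject to

$$1\le k\le L,\qquad x_{k+1}\le t\le x_k+y_k.$$

Call the pairs satisfying these constraints *admissible*. They form finitely many nonempty compact intervals, so a minimizer exists.

*Step 1: $V_k(t)\le0$.* Take a user $i$ with $\hat\lambda^i=\rho\lambda^i$. By Lemma 3.3, under $\mathbf c$ it uses exactly the links $1,\dots,m$, where $x_{m+1}\le1/\lambda^i<x_m$. Thus $(m,1/\lambda^i)$ is admissible, and (3.1) and (3.3) give

$$\lambda^i\,V_m(1/\lambda^i)\le\sum_{l\le m}\hat f_l^i-r^i\le0.$$

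*Step 2: $D_k<0$.* Otherwise $V_k$ is nonincreasing, and with $u=x_k+y_k$ we get

$$V_k(t)\ge V_k(u)=V_{k-1}(u)+(\rho-1)y_k^2>V_{k-1}(u).$$

For $k=1$, this contradicts Step 1. For $k>1$, it contradicts minimality, because $x_k\le u\le x_{k-1}+y_{k-1}$ makes $(k-1,u)$ admissible.

*Step 3: $k<L$ and $t=x_{k+1}\le\rho y_{k+1}$.* Since $D_k<0\le D_L$, we have $k<L$. Also, $V_k$ is strictly increasing, so $t=x_{k+1}$. Then $(k+1,t)$ is admissible, and minimality gives

$$0\le V_{k+1}(t)-V_k(t)=y_{k+1}(\rho y_{k+1}-t).$$

*Step 4: the contradiction.* The first $k$ links carry more flow under $\hat{\mathbf c}$, since

$$\sum_{l\le k}(\hat f_l-f_l)=\sum_{l\le k}(\hat c_l-c_l)-D_k>0.$$

Hence some user $j$ sends more flow on these links under $\hat{\mathbf c}$ than under $\mathbf c$. Its demand is fixed, so under $\mathbf c$ it uses a link beyond $k$. Therefore $1/\lambda^j<x_{k+1}=t$.

For $l\le k$, Step 3 shows that both $x_l$ and $\rho y_l$ are at least $t$, and so exceed $1/\lambda^j$. By (3.1) and $\hat\lambda^j\le\rho\lambda^j$,

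$$f_l^j=\lambda^jx_l^2-x_l,\qquad \hat f_l^j\le(\rho\lambda^jy_l^2-y_l)^+=\rho\lambda^jy_l^2-y_l .$$

Using (3.3), then the fact that $V_k$ is increasing, and then Step 1, we obtain

$$0<\sum_{l\le k}(\hat f_l^j-f_l^j)\le\lambda^jV_k(1/\lambda^j)\le\lambda^jV_k(t)\le0,$$

which is impossible. □

### 3.5 Optimal Capacity Allocation

The main theorem of [KOR94] now follows at once.

**Theorem 3.5** (Korilis, Lazar and Orda) *Consider parallel M/M/1 links with initial capacities $c_1^0\ge\dots\ge c_L^0>0$, shared by $I$ users with positive demands of total $R<\sum_l c_l^0$. For every $\Delta\ge0$, the configuration $\mathbf c^*=\mathbf c^0+\Delta\mathbf e_1$ is userwise, and hence totally, price optimal in $\mathcal C_\Delta$.*

**Proof:** Clearly $\mathbf c^*\in\mathcal C_\Delta$. Under any $\mathbf c\in\mathcal C_\Delta$, any $k$ links have total capacity at most

$$c_1^0+\dots+c_k^0+\Delta=c_1^*+\dots+c_k^*.$$

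So $\mathbf c^*$ weakly majorizes $\mathbf c$, and Theorem 3.4 applies. □

Two intermediate results of [KOR94] become consequences. Part 1 below is its Lemma 3.5, and part 2 with $p=1$ contains its Theorem 3.13.

**Corollary 3.6** *Let $\mathbf c$ and $\hat{\mathbf c}$ be capacity configurations with the same user demands.*

1. *If $\hat c_l\ge c_l$ for all $l$, then no price and no link delay is higher under $\hat{\mathbf c}$.*
2. *Let $\hat{\mathbf c}=\mathbf c+\delta(\mathbf e_p-\mathbf e_q)$, where $p\ne q$ and $c_p\ge c_q>\delta>0$. Then no price is higher under $\hat{\mathbf c}$. Moreover, $\hat T_l\le T_l$ for $l\ne q$, and $\hat T_q>T_q$.*

**Proof:** In both cases $\hat{\mathbf c}$ weakly majorizes $\mathbf c$. This is clear in part 1. In part 2, a set of links loses capacity only if it contains $q$ but not $p$, and replacing $q$ by $p$ then makes up the loss. Theorem 3.4 gives the claims on prices.

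It follows that $\hat\psi\le\psi$ in (3.2). Write $y_l=\hat c_l-\hat f_l$. If $\hat c_l\ge c_l$, then

$$\psi(y_l)\ge\hat\psi(y_l)=\hat c_l\ge c_l=\psi(x_l).$$

Hence $y_l\ge x_l$, with strict inequality if $\hat c_l>c_l$. Finally, in part 2 we have $\sum_l y_l=\sum_l x_l$ and $y_p>x_p$, which forces $y_q<x_q$. □

**Remark:** Theorems 3.4 and 3.5 also hold if links of zero capacity are allowed, so the designer may build new links. Such links carry no flow and have zero residual capacity, and (3.1) and (3.2) remain valid. In the proof of Theorem 3.4, choose a minimizer with the smallest $k$; Step 2 then needs strict inequality only for $k=1$, where $y_1>0$. In Step 3, $y_{k+1}>0$ follows from $D_k<0\le D_L$.

## 4. Conclusions

On parallel M/M/1 links with fixed demands, every user's equilibrium price is nonincreasing in the weak majorization order on capacities. The optimal allocation of [KOR94] is optimal because it weakly majorizes all its competitors.

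The proof relies on the quadratic form of (3.1), and so is specific to M/M/1 delays. The separate results of [KOR94] on user costs, general topologies and Stackelberg routing are not treated here.
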